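# The Price of a Flat Update

Claude

*Autonomous unpublished manuscript*

**Any constant overlap with the polar factor, over a quasi-polynomial range of singular values, is as hard as exact matrix multiplication**

## Abstract

Muon flattens the singular values of its update and pays for this with full matrix products. Jain's Echelon optimizer flattens only $r$ of them, at cost $O(d^2r)$ for a $d\times d$ matrix. Its report finds that training loss follows flatness, and asks for an equally cheap method that flattens the rest. We prove that a worst-case solution would be a fast algorithm for exact matrix multiplication.

Call the squared cosine between an update and the polar factor its *overlap*. For a rule that rescales singular values, the overlap is at least the stable rank divided by the width. Suppose a randomized algorithm has expected overlap at least $\theta$ on every square matrix with $B$-bit entries and condition number at most $2^B$, and runs in time $d^{\xi}\,\mathrm{poly}(B)$, where $2<\xi\le3$. Then two $N\times N$ zero-one matrices can be multiplied over the integers in randomized time $N^{\xi}\,\mathrm{poly}(\theta^{-1}\log N)$. Nothing else is assumed about the algorithm or its errors. For constant $\theta$ the reduction uses condition numbers up to $2^{\mathrm{polylog}\,N}$.

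In this model, overlap $d^{-o(1)}$ therefore has exactly the exponent of matrix multiplication. If that exponent exceeds 2, lowering the overlap to $d^{-\gamma}$ lowers it by $\Theta(\gamma)$ for small $\gamma$. The result does not cover rules that are flat only on a fixed or polynomial range of singular values.

## 1 Introduction

Muon [15] replaces the momentum of a weight matrix by an approximation of its polar factor. Much recent work tries to avoid the matrix products this takes, by orthogonalizing only a low-rank part, a block or a sketch [1, 4, 8]. Echelon [14] flattens the top $r$ singular values and divides the others by a common scale.

Section 7 of the Echelon report identifies what is lost. In its small-model experiments, the loss follows the update's *flatness*, the stable rank divided by the width. Muon has flatness 0.48, and the Echelon variants have 0.12 to 0.28. Other experiments suggest that a constant fraction of the spectrum must be orthonormalized [17], but that this need not be done accurately [21]. The report therefore asks for a cheap flat tail: a map that lifts the weak directions, however crudely, at the cost of a few thin products.

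There is reason to hope for one. The nuclear norm, whose gradient is the polar factor, can be approximated in nearly quadratic time [9]. Classical hardness results in linear algebra need exact or very accurate answers [7, 18]. They do not apply to an update that is 1% polar factor and 99% arbitrary error.

We show that such an update, if available on every input over a wide enough range, is enough to multiply matrices exactly.

**Contributions.**

- **An error-correcting reduction** (Section 3, Theorem 1). Overlap $\theta$ gives exact multiplication with overhead $\mathrm{poly}(\theta^{-1}\log N)$. The queries are square, and the logarithm of their condition number is also $\mathrm{poly}(\theta^{-1}\log N)$. The reduction is black-box and holds in finite precision.
- **The price of flatness** (Section 5, Theorem 2). Among rules whose cost is polynomial in the bit length and the log condition number, polynomial savings over matrix multiplication require polynomially small overlap. If multiplication is not nearly quadratic, polynomially small overlap also suffices.

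Table 1. Results at a glance, for running time $d^{\xi}B^4$ on all instances. Here $\omega_*$ is the randomized exponent of zero-one matrix multiplication. The last row assumes $\omega_*>2$ and small $\gamma$.

| Worst-case overlap | Best exponent $\xi\ge2$ |
|---|---|
| 0.99 | $\omega_*$ |
| any smaller positive constant, or $d^{-o(1)}$ | $\omega_*$ |
| $d^{-\gamma}$ | $\omega_*-\Theta(\gamma)$ |

**Organization.** Section 2 defines overlap and the cost model. Section 3 builds the reduction, and Section 4 proves the main theorem. Section 5 gives the upper bounds and the consequences for optimizers. Sections 6 to 8 cover limitations, related work and open questions. Appendix A handles rounding.

## 2 Background: what flatness means and how cost is counted

### 2.1 Flatness and overlap

For an invertible $d\times d$ matrix $M=U\,\mathrm{diag}(\sigma)V^\top$, write $\mathrm{polar}(M)=UV^\top$. Let $\langle A,A'\rangle=\mathrm{tr}(A^\top A')$ and

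$$\pi(O,Q)=\frac{\langle O,Q\rangle^2}{\|O\|_F^2},\qquad \pi(0,Q)=0 .$$

The *overlap* of an update $O$ on $M$ is $\pi(O,\mathrm{polar}(M))/d$.

We use three properties of $\pi$. The first two follow from Cauchy–Schwarz. The third adds $(x+y)^2\le2x^2+2y^2$.

- (P1) $\pi(O,Q)\le\|Q\|_F^2$.
- (P2) If the entries are partitioned into cells $i$, then $\pi(O,Q)\le\sum_i\pi(O_i,Q_i)$.
- (P3) $\pi(O,Q)\le2\pi(O,Q')+2\|Q-Q'\|_F^2$.

Flatness unrelated to $M$ is free, since any fixed orthogonal matrix has it. Flatness obtained by lifting the directions of $M$ implies overlap.

**Lemma 1 (Flat rules have overlap).**

(a) *If $O=U\,\mathrm{diag}(\phi)V^\top\neq0$ with all $\phi_i\ge0$, its overlap is at least its flatness $\|O\|_F^2/(d\|O\|_2^2)$.*

(b) *If $O=PM$ with $P$ positive definite, its overlap is at least $d\,|\det O|^{2/d}/\|O\|_F^2$.*

*Proof.* In (a) the overlap is $(\sum\phi_i)^2/(d\sum\phi_i^2)$, and $\sum\phi_i\ge\sum\phi_i^2/\max\phi_i$. In (b), $\langle O,\mathrm{polar}(M)\rangle=\mathrm{tr}(P(MM^\top)^{1/2})$. This matrix has positive eigenvalues with product $|\det O|$, so its trace is at least $d|\det O|^{1/d}$. ∎

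Part (a) covers Muon's Newton–Schulz map, spectral clipping, and Echelon with an exact frame. The gains $\phi_i$ need not be monotone. Part (b) covers one-sided preconditioners, with flatness measured by the geometric mean of the singular values.

### 2.2 The cost model

An *instance* with parameters $(d,B)$, where $B\ge\log_2d$, is an integer $d\times d$ matrix whose entries and condition number are at most $2^B$ in absolute value. A *rule* is any randomized word-RAM algorithm that maps an instance to an integer $d\times d$ matrix. Overlap ignores scale, so integer outputs include fixed-point outputs.

A rule *has overlap* $\theta$ on a set of instances if its expected overlap is at least $\theta$ on each of them. It may fail on most of its coin tosses, and its spectral norm is unconstrained.

Let $\omega_*$ be the infimum of the exponents of randomized algorithms for the integer product of two $N\times N$ zero-one matrices. Then $2\le\omega_*\le\omega$, where $\omega$ is the usual algebraic exponent. It is known that $\omega<2.372$ [23], and a recent preprint gives $\omega\le9/4$ [19]. We use neither bound.

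## 3 The reduction

We are given $N\times N$ matrices $X$ and $Y$. We keep a guess $Z$ for their product, with error $\Delta=XY-Z$. Multiplying $\Delta$ by a vector is cheap, and forming it is the problem we want to solve. This section shows how to shrink $\Delta$ using the rule and *smaller* matrix products.

### 3.1 Why a weak answer is hard to use

It is classical that $\Delta$ is a Schur complement of a matrix we can write down. Scaling that matrix makes its polar factor close to $\mathrm{diag}(I,\pm\mathrm{polar}(\Delta))$. An accurate polar factor would then give a descent direction for $Z$.

A weak rule can defeat this in two ways. It can spend all its overlap on the identity block. Also, unless $\Delta$ is flat, $\mathrm{polar}(\Delta)$ has a component orthogonal to $\Delta$, and the rule can return only that.

We proceed in four steps.

1. Cut $\Delta$ into short, wide blocks that are nearly flat.
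2. Combine many blocks into one exactly orthogonal matrix $F$. Its $j$-th block row is nearly linear in the $j$-th block, with coefficients that depend only on earlier blocks.
3. Write down a matrix whose polar factor consists almost entirely of copies of $F$.
4. Solve a few blocks directly and use them as decoys. The rule cannot tell which position holds the unsolved block.

Throughout, $N$ is a power of 4, $\lambda$ is a power of 2, and

$$k=N/g,\qquad l=\lambda k,\qquad s=\lambda^2,\qquad n=sk+l ,$$

where $g$ is a power of 4 with $\lambda\le g\le N$. Blocks are $k\times l$.

### 3.2 Making the blocks flat

We first remove the part of $\Delta$ that is concentrated in a few directions. For a uniformly random sign vector $z$ and a square matrix $A$, we use the standard facts $\mathbb E\,z^\top Az=\mathrm{tr}A$ and $\mathrm{Var}(z^\top Az)\le2\|A\|_F^2$. In particular, $\mathbb E\|\Delta z\|^4\le3\|\Delta\|_F^4$.

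**Lemma 2 (Deflation).** *Let $\Omega$ be a random $N\times l$ sign matrix, $W=\Delta\Omega$ and $\mu=\|W\|_F^2/l$. Put*

$$\Delta'=\Delta-W(W^\top W+\mu I)^{-1}W^\top\Delta ,$$

*with $\Delta'=\Delta$ if $W=0$. Then $\|\Delta'\|_F\le\|\Delta\|_F$ and $\mathbb E\|\Delta'\Delta'^\top\|_F^2\le6.4\,\|\Delta\|_F^4/l$.*

*Proof.* We have $\Delta'=R\Delta$ with $R=\mu(WW^\top+\mu I)^{-1}$, or $R=I$ if $W=0$. Since $0\preceq R\preceq I$, the first claim holds.

Let $\Sigma=\Delta\Delta^\top$ and $\hat\Sigma=WW^\top/l$. The matrix $RWW^\top R$ has rank at most $l$. Its eigenvalues have the form $\mu^2x/(x+\mu)^2\le\mu/4$. So $\|R\hat\Sigma R\|_F^2\le\mu^2/(16l)$, and $\mathbb E\mu^2\le3\|\Delta\|_F^4$.

The matrix $\hat\Sigma$ is an average of $l$ independent terms with mean $\Sigma$, so $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le3\|\Delta\|_F^4/l$. Finally, $\|R\Sigma R\|_F^2\le2\|R\hat\Sigma R\|_F^2+2\|\Sigma-\hat\Sigma\|_F^2$. ∎

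Let $H$ be the orthogonal Walsh–Hadamard matrix, with entries $\pm N^{-1/2}$. Let $\Pi_1,\Pi_2$ be independent uniformly random signed permutation matrices, and put $T_i=H\Pi_i$.

**Lemma 3 (Wide blocks are flat).** *Let $\Delta'\ne0$ and $\chi=\|\Delta'\Delta'^\top\|_F^2/\|\Delta'\|_F^4$. Let $S$ be the $k\times l$ block in any fixed position of*

$$\frac{N}{\sqrt l\,\|\Delta'\|_F}\;T_1\Delta'T_2^\top .$$

*Then $\mathbb E\|SS^\top-I\|_F^2\le2k^2\chi+(2k^2/l)(1+2k\chi)$.*

*Proof.* Scale so that $\|\Delta'\|_F^2=N$, and put $\Sigma=\Delta'\Delta'^\top$. Let $A$ consist of the relevant $k$ rows of $T_1\Delta'$. Each entry of $AA^\top$ is a sum of two uncorrelated parts.

- The off-diagonal entries of $\Sigma$ contribute a quadratic form in the random signs. It has mean zero and variance at most $2N^{-2}\sum_{i\ne j}\Sigma_{ij}^2$.
- The diagonal of $\Sigma$ contributes exactly 1 to a diagonal entry. To any other entry it contributes $N^{-1}\sum_iw_i\Sigma_{ii}$, where $w$ is a uniformly random balanced sign vector. This has mean zero and variance at most $2N^{-2}\sum_i\Sigma_{ii}^2$.

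Hence $\mathbb E AA^\top=I$ and $\mathbb E\|AA^\top-I\|_F^2\le2k^2\chi$. It follows that

$$\mathbb E\|A\|_F^4\le k\,\mathbb E\|AA^\top\|_F^2\le k^2(1+2k\chi).$$

Now fix $A$, with columns $a_i$. Then $SS^\top=(N/l)AKA^\top$, where $K$ projects onto $l$ rows of $T_2$. The diagonal entries of $K$ equal $l/N$, so

$$SS^\top-AA^\top=\frac Nl\sum_{i<j}K_{ij}\,(a_ia_j^\top+a_ja_i^\top).$$

The random signs make the $K_{ij}$, $i<j$, centered and uncorrelated. The random permutation gives $\mathbb EK_{ij}^2=(l-l^2/N)/(N(N-1))\le l/N^2$. So the display has conditional mean zero and conditional mean square at most $2\|A\|_F^4/l$. Add the two contributions. ∎

### 3.3 An orthogonal cascade

Given $k\times l$ matrices $S_1,\dots,S_s$, define a linear map on $\mathbb R^n$,

$$F:\ x=(u_1,\dots,u_s,h_0)\longmapsto(y_1,\dots,y_s,h_s),$$

where $u_j,y_j\in\mathbb R^k$ and $h_j\in\mathbb R^l$, by the equations

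$$y_j-u_j=S_j(h_j+h_{j-1}),\qquad h_j-h_{j-1}=-S_j^\top(y_j+u_j). \tag{1}$$

Write $u_j=U_jx$, $y_j=F_jx$ and $h_j=\Phi_jx$. The block rows of $F$ are $F_1,\dots,F_s$ and $\Phi_s$.

**Lemma 4 (Cascade).**

(a) *$F$ is well defined and orthogonal. The matrix $\Phi_{j-1}$ has orthonormal rows and depends only on $S_1,\dots,S_{j-1}$. Moreover,*

$$\|F_j-S_j\Phi_{j-1}\|_F\le\|S_jS_j^\top-I\|_F .$$

(b) *Suppose $S_j=\alpha_j\beta_j$ with inner dimension $m$, and $\|\alpha_j\|_2,\|\beta_j\|_2\le A$ for some $A\ge1$. Then $F=-G_{10}G_{00}^{-1}G_{01}$, where $G_{00}$ has order $p=s(2m+k+l)$. Up to sign, every entry of $G_{00},G_{01},G_{10}$ is 0, 1 or an entry of some $\alpha_j$ or $\beta_j$. These three matrices and $G_{00}^{-1}$ have norm at most $(2sA)^{O(1)}$.*

*Proof.* (a) Let $J_j=\begin{pmatrix}0&S_j\\-S_j^\top&0\end{pmatrix}$. Equation (1) says

$$(I-J_j)(y_j,h_j)=(I+J_j)(u_j,h_{j-1}).$$

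Since $J_j$ is skew-symmetric, $\|(I-J_j)^{-1}\|_2\le1$ and the stage is orthogonal. So the map from $x$ to $(y_1,\dots,y_{j-1},u_j,\dots,u_s,h_{j-1})$ is orthogonal for every $j$, and so is $F$. In particular, the rows of $U_j$ and $\Phi_{j-1}$ together are orthonormal.

Drop the index on $S_j$. Eliminating $h_j$ from (1) gives

$$(I+SS^\top)F_j=(I-SS^\top)U_j+2S\Phi_{j-1}. \tag{2}$$

Therefore

$$F_j-S\Phi_{j-1}=(I+SS^\top)^{-1}(I-SS^\top)(U_j+S\Phi_{j-1}).$$

The last factor times its transpose is $I+SS^\top$. The squared Frobenius norm of the display is thus $\mathrm{tr}[(I-SS^\top)^2(I+SS^\top)^{-1}]\le\|I-SS^\top\|_F^2$.

(b) Introduce $v_j,w_j\in\mathbb R^m$ and replace (1) by

$$
\begin{aligned}
v_j-\beta_j(h_j+h_{j-1})&=0, & y_j-u_j-\alpha_jv_j&=0,\\
w_j-\alpha_j^\top(y_j+u_j)&=0, & h_j-h_{j-1}+\beta_j^\top w_j&=0 .
\end{aligned}
$$

This is a square system $G_{00}z+G_{01}x=0$ in the unknowns $z=(v_j,w_j,y_j,h_j)_{j=1}^s$. Let $G_{10}$ select $(y_1,\dots,y_s,h_s)$ from $z$.

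Only the bound on $G_{00}^{-1}$ needs an argument. Suppose $G_{00}z=\rho$. Eliminating $v_j$ and $w_j$ gives

$$(I-J_j)(y_j,h_j)=(I+J_j)(0,h_{j-1})+\rho_j',\qquad h_0=0,\quad\|\rho_j'\|\le2A\|\rho\| .$$

By induction, $\|(y_j,h_j)\|\le2jA\|\rho\|$. Substituting back bounds $v_j$ and $w_j$, so $\|z\|\le(2sA)^{O(1)}\|\rho\|$. ∎

### 3.4 Filling the polar factor with copies of the cascade

We need the following fact, which is a form of Li's relative perturbation bound [16]. If $M$ is invertible and $\|E\|_2\le\frac12$, then

$$\|\mathrm{polar}((I+E)M)-\mathrm{polar}(M)\|_F\le4\|E\|_F , \tag{3}$$

and likewise for $M(I+E)$.

To see this, put $M(t)=(I+tE)M$. Then $\dot M=JM(t)$ with $J=E(I+tE)^{-1}$ and $\|J\|_F\le2\|E\|_F$. In the singular bases of $M(t)$, the derivative of the polar factor has entries $(J_{ij}\sigma_j-J_{ji}\sigma_i)/(\sigma_i+\sigma_j)$. Its Frobenius norm is at most $2\|J\|_F$, and integrating gives (3). Transposing gives the other case.

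**Lemma 5 (Replication).** *Let $F=-G_{10}G_{00}^{-1}G_{01}$ be orthogonal of order $n$, with $G_{00}$ of order $p$. Suppose the entries of $G_{00},G_{01},G_{10}$ are multiples of $2^{-B_0}$, and that these matrices and $G_{00}^{-1}$ have norm at most $2^{B_0}$. Put*

$$q=\lceil8p/(\theta n)\rceil,\qquad d=p+qn .$$

*By copying and shifting entries, one can write down an instance of order $d$ with $B=O(q(B_0+\log d))$ that has the following property. One call to a rule with overlap $\theta$ on it yields a random matrix $\hat F$ with*

$$\mathbb E\,\pi(\hat F,F)\ge\theta n/4 .$$

*Proof.* Extend the three given blocks to a block tridiagonal matrix $G$ with block indices $0,\dots,q$. Set $G_{i,i+1}=I_n$ and $G_{i+1,i}=-I_n$ for $1\le i<q$, and set the remaining blocks to zero.

Block elimination has pivots $D_0=G_{00}$, $D_1=F$ and $D_{i+1}=D_i^{-1}$. Thus

$$G=(I+E_-)D(I+E_+),\qquad D=\mathrm{diag}(G_{00},F,F^\top,F,\dots).$$

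Here $E_-$ and $E_+$ occupy the first block subdiagonal and superdiagonal, and have norm at most $4^{B_0}$.

Let $\varepsilon$ be the largest power of 2 that is at most $4^{-B_0}/(8\sqrt d)$, and let $\Gamma=\mathrm{diag}(I_p,\varepsilon I_n,\dots,\varepsilon^qI_n)$. The query is

$$M=\Gamma G\Gamma=(I+\varepsilon E_-)\,\Gamma^2D\,(I+\varepsilon E_+).$$

Its condition number is at most $9\cdot4^{B_0}\varepsilon^{-2q}$. After multiplication by a power of 2 it is an instance with the stated $B$.

Let $Q=\mathrm{polar}(\Gamma^2D)=\mathrm{diag}(\mathrm{polar}(G_{00}),F,F^\top,\dots)$. Two applications of (3) give $\|\mathrm{polar}(M)-Q\|_F\le1$. If $O$ is the rule's answer, with diagonal blocks $O_i$, then (P1)–(P3) give

$$\theta qn\le\mathbb E\,\pi(O,\mathrm{polar}(M))\le2+2p+2\sum_{i=1}^q\mathbb E\,\pi(O_i,D_i).$$

Since $2+2p\le4p\le\theta qn/2$, the average term of the sum is at least $\theta n/4$. Choose $i\in\{1,\dots,q\}$ uniformly. Return $O_i$ if $i$ is odd and $O_i^\top$ if it is even. ∎

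### 3.5 Decoding with decoys

Suppose we have a finite list of $k\times l$ matrices $S_b$, each given only as a pair of factors $\alpha_b,\beta_b$. We want an estimate of each, and can afford to multiply out only a few.

Draw *decoys* $b_1,\dots,b_s$ independently and uniformly from the list. Multiply out their factors and compute the matrices $\Phi_0,\dots,\Phi_{s-1}$ of their cascade. Then do the following for every $b$ in the list.

1. Draw $j\in\{1,\dots,s\}$ uniformly.
2. Apply Lemmas 4(b) and 5 to the cascade of $(b_1,\dots,b_{j-1},b,b_{j+1},\dots,b_s)$, obtaining $\hat F$.
3. Let $\hat F_j$ be its $j$-th block row. Return $\hat S_b=\hat F_j\Phi_{j-1}^\top/\|\hat F_j\|_F$, or zero if $\hat F_j=0$.

The matrix $\Phi_{j-1}$ is the same for this cascade as for the decoys, because it depends only on the first $j-1$ positions.

**Lemma 6 (Decoding).** *Always $\|\hat S_b\|_F\le1$. If the rule has overlap $\theta$ on the queries, then*

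$$\operatorname{avg}_b\mathbb E\langle\hat S_b,S_b\rangle^2\ \ge\ k\Big(\frac\theta8-\frac1{2\lambda}\Big)-\operatorname{avg}_b\|S_bS_b^\top-I\|_F^2 .$$

*Proof.* The norm bound holds because $\Phi_{j-1}$ has orthonormal rows.

Fix any sequence $S_1,\dots,S_s$ from the list. Lemma 5, properties (P1)–(P3) and Lemma 4(a) give

$$\frac{\theta sk}4\le l+\sum_j\mathbb E\,\pi(\hat F_j,F_j)\le l+2\sum_j\mathbb E\,\pi(\hat F_j,S_j\Phi_{j-1})+2\sum_j\|S_jS_j^\top-I\|_F^2 . \tag{4}$$

Now take $b$ uniformly at random. The queried sequence $(b_1,\dots,b_{j-1},b,b_{j+1},\dots,b_s)$ has independent uniform entries, and it is *independent of $j$*. The rule's input depends only on this sequence. So, conditionally on the sequence and on $\hat F$, the position $j$ is still uniform.

At that position, $\pi(\hat F_j,S_j\Phi_{j-1})=\langle\hat S_b,S_b\rangle^2$. Average (4) over the sequence, divide by $2s$, and use $l/s=k/\lambda$. ∎

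The list is arbitrary. Nothing is assumed about the distribution of $X$ and $Y$.

### 3.6 Reference algorithm and settings

Let $\lambda$ be the least power of 2 with $\lambda\ge2^{12}/\theta$. The shrinking factor $g$ is chosen in Section 4.2.

**Algorithm 1.** One round of refinement of a guess $Z$ for $XY$, where $X$ and $Y$ are zero-one matrices.

1. *Deflate.* Draw $\Omega$ and compute $W=X(Y\Omega)-Z\Omega$. If $W\ne0$, add
$$W(W^\top W+\mu I)^{-1}\big((W^\top X)Y-W^\top Z\big)$$
to $Z$. The error becomes the matrix $\Delta'$ of Lemma 2.
2. *Measure.* Let $\nu$ be the average of $\|\Delta'z\|^2$ over $\lambda^2$ random sign vectors. If $\nu=0$, clamp as in step 6 and stop. Otherwise set $c=N/\sqrt{l\nu}$.
3. *Rotate.* Compute $\tilde X=T_1X$, $\tilde Y=YT_2^\top$ and $\tilde Z=T_1ZT_2^\top$. For each $k\times l$ block position $b$, let $\tilde X_b$ and $\tilde Y_b$ be the corresponding rows and columns. The scaled error in that position is
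$$S_b=\alpha_b\beta_b,\qquad\alpha_b=c\begin{pmatrix}\tilde X_b&I_k\end{pmatrix},\qquad\beta_b=\begin{pmatrix}\tilde Y_b\\-\tilde Z_b\end{pmatrix}.$$
4. *Query and decode.* Obtain all the $\hat S_b$ as in Section 3.5.
5. *Step.* For each $b$, let $t_b$ be the average of $\langle\hat S_bz,S_bz\rangle$ over $\lambda$ fresh sign vectors. Add $t_b\hat S_b/c$ to $\tilde Z_b$.
6. *Return.* Rotate $\tilde Z$ back, and clamp each entry of $Z$ to $[0,N]$.

## 4 Theory: from a weak overlap to an exact product

### 4.1 One round contracts the error

**Proposition 7 (Contraction).** *If the rule has overlap $\theta$ on the queries, Algorithm 1 in exact arithmetic satisfies*

$$\mathbb E\|\Delta_{\rm new}\|_F^2\le(1-\theta/75)\,\|\Delta\|_F^2 .$$

*Proof.* Put $m_b=\langle\hat S_b,S_b\rangle$. Since $\|\hat S_b\|_F\le1$,

$$\|S_b-t_b\hat S_b\|_F^2\le\|S_b\|_F^2-m_b^2+(t_b-m_b)^2,\qquad\mathbb E(t_b-m_b)^2\le\frac2\lambda\|S_b\|_F^2 , \tag{5}$$

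where the expectation is over step 5. Rotation preserves the error, and clamping cannot increase it. So, whatever happens in steps 1 and 2, the expected final squared error is at most $(1+2/\lambda)\|\Delta'\|_F^2$.

Call steps 1 and 2 *good* if

$$\|\Delta'\Delta'^\top\|_F^2\le\frac{14}l\|\Delta\|_F^4\qquad\text{and}\qquad\big|\nu-\|\Delta'\|_F^2\big|\le\frac2\lambda\|\Delta'\|_F^2 .$$

The first event has probability at least $\frac12$, by Lemma 2 and Markov's inequality. Given $\Delta'$, so does the second, by Chebyshev's inequality. We claim that after good steps the expected final squared error is at most $(1-\theta/17)\|\Delta\|_F^2$.

This is immediate if $\|\Delta'\|_F^2\le\frac12\|\Delta\|_F^2$. Otherwise $\chi\le56/l$, and the bound in Lemma 3 is at most $116k/\lambda$. Put $\kappa=\|\Delta'\|_F^2/\nu$, so that $|\kappa-1|\le4/\lambda$. Our blocks are $\sqrt\kappa$ times those of Lemma 3. Hence $\operatorname{avg}_b\|S_b\|_F^2=\kappa k$, and

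$$\mathbb E\|S_bS_b^\top-I\|_F^2\le2\kappa^2\,\frac{116k}\lambda+2(\kappa-1)^2k\le\frac{250k}\lambda .$$

Apply Lemma 6 for each fixed rotation, and then (5). The average squared norm of a block falls in expectation by at least

$$k\Big(\frac\theta8-\frac1{2\lambda}-\frac{250}\lambda-\frac{2\kappa}\lambda\Big)\ge\frac{k\theta}{16}\ge\frac\theta{17}\,\kappa k .$$

This proves the claim. Good steps have probability at least $\frac14$, so the overall factor is at most $1-\theta/68+2/\lambda\le1-\theta/75$. ∎

### 4.2 Main theorem

**Theorem 1 (Overlap multiplies matrices).** *There is an absolute constant $C$ with the following property. Fix $2<\xi\le3$, $a\ge0$, and a rule that runs in time $O(d^\xi B^a)$. Let $N\ge4$, $0<\theta\le1$, and*

$$\Lambda=(\theta^{-1}\log_2N)^{C/(\xi-2)} .$$

*Suppose the rule has overlap $\theta$ on all instances with $d\le CN/\theta^3$ and $B\le\Lambda$. Then the integer product of any two $N\times N$ zero-one matrices can be computed, with probability at least $2/3$, in time $O(N^\xi\Lambda^{a+1})$.*

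*Proof.* Pad the input to order $N_0$, a power of 4, and put $L=\log_2N_0$. We may assume $\theta\ge1/N_0$ and $\Lambda^{a+1}\le N_0^2$, since otherwise schoolbook multiplication meets the bound.

The algorithm is recursive. It uses the same $\lambda$ and the same $g\ge\lambda^3L$ at every level. From here on, $N\le N_0$ denotes the order of the current subproblem. If $N<g$, use schoolbook multiplication.

**One attempt.** Start from $Z=0$, so that $\|\Delta\|_F^2\le N_0^4$. Appendix A shows that Algorithm 1 can be run on $O(L)$-bit numbers, apart from the queries, with

$$\mathbb E\|\Delta_{\rm new}\|_F^2\le(1-\theta/100)\|\Delta\|_F^2+2N_0^{-6}. \tag{6}$$

After $O(\lambda L)$ rounds, $\mathbb E\|\Delta\|_F^2\le1/16$. Rounding $Z$ to integers then gives $XY$ with probability at least $3/4$.

Check the result by Freivalds' test: compare $X(Yz)$ with $Zz$ for $20L$ random sign vectors. Repeat the attempt until the test passes. For now, assume that no wrong product ever passes. The expected number of attempts is then at most $4/3$.

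**Recursive work.** Cut every dense product in a round into products of $k\times k$ matrices. Each inverse takes $O(L)$ products of its own order (Appendix A). Table 2 lists the counts. The cascade is computed from (2) and from $\Phi_j=\Phi_{j-1}-S_j^\top(F_j+U_j)$.

Table 2. Products of order $k$ in one round, up to constant factors.

| Task | Shapes | Count |
|---|---|---|
| Deflation | $O(1)$ products with dimensions at most $N,N,l$; one inverse of order $l$ | $\lambda g^2+\lambda^3L$ |
| Multiplying out the decoys | $s$ products with dimensions $k,\ N+k,\ l$ | $\lambda^3g$ |
| Cascade of the decoys | $O(s)$ products with dimensions at most $k,l,n$; $s$ inverses of order $k$ | $\lambda^5+\lambda^2L$ |
| Decoding | $g^2/\lambda$ products with dimensions $k,n,l$ | $\lambda^2g^2$ |

The total is $O(\lambda^2g^2)$. Direct block multiplication would take $g^3$, and this difference drives the recursion.

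Splitting numbers into signs and bits turns each of these products into $O(L^2)$ zero-one products. So one attempt makes at most $C_1\lambda^3L^3g^2$ recursive calls of order $N/g$, for an absolute constant $C_1\ge1$. Let $g$ be the least power of 4 with

$$g^{\xi-2}\ge4C_1\lambda^3L^3 .$$

Then $g\ge\lambda^3L$, because $\xi\le3$. The expected number of recursive calls is at most $g^\xi/2$.

**Other work.** In Lemma 4(b) we have $m=N+k$, so $p\le6\lambda^2N$. Also $n\ge\lambda^2N/g$ and $B_0=O(L)$. Lemma 5 therefore gives

$$q=O(g/\theta),\qquad d=O(N/\theta^3),\qquad B=O(\lambda gL).$$

For large enough $C$, these queries lie in the range where the rule has overlap $\theta$.

An attempt makes $O(g^2L)$ queries. Writing a query, running the rule and reading its answer takes time $O(d^\xi B^{a+2})$. The remaining operations are Hadamard transforms, additions and matrix–vector products, with $S_b$ applied in factored form. They cost $N^2(\lambda gL)^{O(1)}$. So the nonrecursive work is at most $KN^\xi$, where $K=O\big((\lambda gL)^{O(a+1)}\big)=O(\Lambda^{a+1})$. The same bound covers the base case.

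**The recurrence.** The worst-case expected time satisfies

$$\mathcal T(N)\le\tfrac12g^\xi\,\mathcal T(N/g)+KN^\xi ,$$

so $\mathcal T(N_0)\le2KN_0^\xi$. Stop the computation at ten times this bound, which fails with probability at most $1/10$. In that time there are $O(N_0^5)$ tests, and each accepts a wrong product with probability at most $N_0^{-20}$. A union bound removes our assumption about the tests. Bounded orders are handled directly. ∎

### 4.3 The same bound for Gram–Schmidt

Theorem 1 also holds if overlap is measured against the factor $\mathrm{qf}(M)$ of the QR decomposition with positive diagonal.

The polar factor entered only through the estimate $\|\mathrm{polar}(M)-Q\|_F\le1$ in Lemma 5. Take $Q=\mathrm{diag}(\mathrm{qf}(G_{00}),F,F^\top,\dots)$ instead. Since $I+\varepsilon E_+$ is unit upper triangular, $\mathrm{qf}(M)=\mathrm{qf}((I+\varepsilon E_-)Q)$.

Write $(I+t\varepsilon E_-)Q=Q_tR_t$. The skew matrix $Q_t^\top\dot Q_t$ has the same strictly lower part as $\varepsilon Q_t^\top E_-QR_t^{-1}$, and $\|R_t^{-1}\|_2\le2$. Hence $\|\mathrm{qf}(M)-Q\|_F\le2\sqrt2\,\varepsilon\|E_-\|_F\le1$, and the rest of the proof is unchanged.

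## 5 Where cheap rules fit: the price of flatness

### 5.1 Upper bounds

**Proposition 8 (What multiplication buys).** *Fix $\epsilon>0$.*

(a) *Some rule has overlap $0.99$ on all instances and runs in time $O(d^{\omega_*+\epsilon}B^4)$.*

(b) *For $1\le r\le d/2$, some rule has overlap at least $r^2/(200d^2)$ on all instances of order $d$ and runs in time $O(d^{2+\epsilon}r^{\omega_*-2}B^4)$.*

*Proof.* (a) Scale $M$ so that its singular values lie in $[2^{-O(B)},1]$. Then $O(B)$ steps of $A\leftarrow\frac32A-\frac12AA^\top A$ bring it within any prescribed $2^{-O(B)}$ of the polar factor. Each step magnifies errors by at most a constant factor, so $O(B)$-bit arithmetic suffices. This takes $O(B^3)$ zero-one products, each verified by Freivalds' test.

(b) Let $\Omega$ be a $d\times r$ standard Gaussian matrix. Return

$$O=M\Omega\,(\Omega^\top M^\top M\Omega)^{-1/2}\,\Omega^\top ,$$

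so that $\|O\|_F=\|\Omega\|_F$. By rotation invariance we may take $M=\mathrm{diag}(\sigma)$. Put $A_i=\Omega^\top M^i\Omega$. As in Lemma 1(b),

$$\langle O,I\rangle=\mathrm{tr}(A_1A_2^{-1/2})\ge r\,(\det A_1)^{1/r}(\det A_2)^{-1/(2r)} .$$

By Cauchy–Binet, $\det A_i=\sum_{|I|=r}\sigma_I^i\det(\Omega_I)^2$, where $\sigma_I=\prod_{j\in I}\sigma_j$. Each $\det(\Omega_I)^2$ is distributed as a product of independent variables $\chi^2_1,\dots,\chi^2_r$. Its mean is $r!$. Its mean logarithm is at least $\ln r!-2r$, because $\mathbb E\ln\chi_j^2\ge\ln j-2/j$.

Put $P=\sum_I\sigma_I$. Concavity of the logarithm gives

$$\mathbb E\ln\det A_1\ge\ln P+\ln r!-2r,\qquad\mathbb E\ln\det A_2\le2\ln P+\ln r! ,$$

and $\mathbb E\ln\|\Omega\|_F^2\le\ln(dr)$. The mean logarithm of the overlap is therefore at least

$$2\ln r+\frac{\ln r!}r-4-\ln d-\ln(dr)\ge2\ln(r/d)-5 .$$

By Jensen's inequality, the expected overlap is at least $e^{-5}r^2/d^2$.

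Outside an event of probability $10^{-4}d^{-2}$, the singular values of $\Omega$ lie between $d^{-O(1)}$ and $d^{O(1)}$. Then $M\Omega$ has condition number $2^{O(B)}$. So $O(B)$-bit samples and the iteration in (a) suffice, with errors absorbed by the slack between $e^{-5}$ and $1/200$. Each product involved splits into $O(d^2/r^2)$ products of order $r$. ∎

### 5.2 The exponent of flatness

Let $\xi(\gamma)$ be the infimum of all $\xi\ge2$ for which some rule runs in time $O(d^\xi B^4)$ and has overlap $d^{-\gamma}$ on all instances of large enough order $d$.

**Theorem 2 (The price of flatness).**

(a) *If a rule has overlap $d^{-o(1)}$ on all instances and runs in time $d^\xi\,\mathrm{poly}(B)$ with $\xi\ge2$, then $\xi\ge\omega_*$. Conversely, every $\xi>\omega_*$ is attained with overlap $0.99$.*

(b) *Suppose $\omega_*>2$. There is an absolute constant $C'$ such that, for $0<\gamma<(\omega_*-2)^2/(2C')$,*

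$$\frac{\omega_*-2}{2}\,\gamma\ \le\ \omega_*-\xi(\gamma)\ \le\ \frac{C'}{\omega_*-2}\,\gamma .$$

*Proof.* Consider a rule with time $O(d^\xi B^a)$, $2<\xi\le3$, and overlap $d^{-\gamma}$ for large $d$, where $\gamma\le1/7$. Use Proposition 8(a) for the finitely many smaller orders.

Apply Theorem 1 with $\theta=N^{-2\gamma}$. For large $N$, every query has order at most $CN^{1+6\gamma}\le N^2$, so the hypothesis on overlap holds. We obtain

$$\omega_*\le\xi+\frac{2C(a+1)\gamma}{\xi-2}. \tag{7}$$

For (a), let $\gamma\to0$. If $\xi=2$, apply this to every exponent slightly above 2. The converse is Proposition 8(a).

For the left inequality in (b), take $r=\lceil15\,d^{1-\gamma/2}\rceil$ in Proposition 8(b).

For the right inequality, put $C'=20C$, with $C\ge1$. Apply (7) with $a=4$ and with $\xi$ slightly above $\xi_0=\max\{\xi(\gamma),(2+\omega_*)/2\}$. This gives $\omega_*-\xi_0\le C'\gamma/(\omega_*-2)$. By the restriction on $\gamma$, the right side is less than $(\omega_*-2)/2$. Hence $\xi_0=\xi(\gamma)$. ∎

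### 5.3 What this means for a cheap flat tail

Give a rule Echelon's budget, $d^2r\,\mathrm{poly}(B)$, with $r=d^x$ and $0\le x<1$.

- **If it succeeds, it multiplies matrices.** Suppose it rescales singular values and reaches flatness $d^{-o(1)}$ on every instance. By Lemma 1 and Theorem 2(a), $\omega_*\le2+x$. The reduction uses no Strassen-type identity, so the rule would itself be the source of a subcubic algorithm. A flat tail at cost $d^{2+o(1)}\,\mathrm{poly}(B)$ would prove $\omega_*=2$.
- **Below the cost of multiplication, flatness decays polynomially.** Suppose $2+x<\omega_*$. By (7) there is a $\gamma>0$ such that, for infinitely many $d$, the rule has expected overlap below $d^{-\gamma}$ on some instance.
- **Errors do not offer a way out.** Only the overlap is used. Quantization, sketching and stale frames are all allowed, provided some overlap survives.
- **Neither does a short warm start.** Suppose a stateful optimizer reaches overlap $\theta$ after seeing the same gradient $w$ times from its initial state. Those $w$ steps form a rule, so the bounds apply to their total cost.

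## 6 Limitations

- **Range.** For constant overlap, the queries have condition number $2^{\mathrm{polylog}\,N}$. For overlap $d^{-o(1)}$ they have condition number $2^{d^{o(1)}}$. Five Newton–Schulz steps do not flatten such a range. The theorems cover methods that, like the full iteration, pay polynomially for each additional bit of range.
- **Worst case.** The queries are constructed matrices. Momenta from training may be easier.
- **Relative hardness.** Theorem 1 is an unconditional reduction. It gives a superquadratic lower bound only if $\omega_*>2$, which is open.
- **Constants.** The polylogarithmic overhead has a high degree. The result does not predict GPU timings at present widths.
- **Score.** The score $\langle M,O\rangle/(\|M\|_*\|O\|_2)$ of [14] can ignore weak directions, so a high score does not imply overlap. We prove no lower bound for the score alone.

## 7 Related work

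**Cheaper orthogonalization.** Dion [1], Dion3 [4] and randomized lifted polar steps [8] shrink the matrix that is orthogonalized. Jain [14] introduced Echelon, measured the role of flatness, and posed the design problem studied here. Magakyan, Parrilo and Ozdaglar [17] and Shumaylov et al. [21] test experimentally how much of the polar factor matters. The sketch in Proposition 8(b) is of the same kind as these low-rank methods.

**Hardness in linear algebra.** Embedding a product in an inverse or a Schur complement is classical [2]. Bürgisser, Karpinski and Lickteig [7] show that several exact problems, including orthogonal bases, are as hard as multiplication in algebraic models. Andrews [5] proves a related bound for every nonzero polynomial that vanishes on low-rank matrices. Musco et al. [18] obtain hardness for spectral sums at high accuracy. At low accuracy, Dereziński and Sidford [9] estimate the nuclear norm in nearly quadratic time.

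**Error correction for multiplication.** Gola, Shinkar and Singh [10] and Hirahara and Shimizu [12] correct algorithms that get a fraction of the entries of a product right, over finite fields. Our rule solves a different problem, over the reals, and need not get any entry right.

**Borrowed tools.** Lemma 6 is a hybrid argument in the style of Yao's next-bit test [24]. Producing solved examples by self-reduction is an idea of Impagliazzo and Wigderson [13]. Lemma 2 is a regularized randomized range finder [11], and the rotation in Lemma 3 follows Ailon and Chazelle [3]. The cascade is a product of unitary colligations in the sense of systems theory [6]. Inequality (3) is due in substance to Li [16]. The sign-vector estimates are Hutchinson's, and the verification is Freivalds'.

**What is new here.** We know of no published hardness result for the polar factor at arbitrarily small correlation. The new step is to make weak correlation decodable. The cascade makes each block row nearly linear in one unknown, and the decoys supply the coefficients. Replication leaves the rule almost nothing else to correlate with. Decoding is cheaper than the product it recovers, which closes the recursion.

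## 8 Directions for future work

- **Polynomial range.** The log condition number comes from the length $q$ of the chain in Lemma 5. Does Theorem 1 hold, for every constant $\theta$, with polynomial condition numbers?
- **The slope.** Theorem 2(b) determines $\omega_*-\xi(\gamma)$ only up to a factor depending on $\omega_*$.
- **Fixed range.** At a fixed range, Newton–Schulz needs only low-precision products. Whether those are polynomially cheaper than exact ones appears to be open; see [22] for the approximate problem.

## 9 Conclusion

Echelon is cheap because it guarantees to lift only $r$ of $d$ directions. In the worst case over a wide range of singular values, some such sacrifice is necessary. A rule that keeps any constant share of the polar factor can be corrected, with polylogarithmic overhead, into an exact matrix multiplication algorithm. A cheap flat tail must therefore use a limited range, special structure in real momenta, or a long amortization, unless it brings a faster way to multiply.

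## A Finite precision

This appendix proves (6). Recall that $\theta\ge1/N_0$, and that $N_0\ge g\ge2^{36}$ whenever Algorithm 1 is run.

**Magnitudes.** Store $Z$ on the grid $N_0^{-20}\mathbb Z$, rounding after steps 1 and 6. Clamping ensures that $\|\Delta\|_F\le N_0^2$ at the start of each round.

The quantities $W$, $\mu$ and $\nu$ are computed exactly. If $\mu$ or $\nu$ is nonzero, it is at least $N_0^{-O(1)}$. Round $c$ to a dyadic number with relative error at most $N_0^{-20}$. The entries of $H$ are dyadic because $N$ is a power of 4, so the rotations are exact.

Thus $\alpha_b$ and $\beta_b$ have $O(L)$-bit entries and norm $N_0^{O(1)}$. Their product is *exactly* $c$ times a block of the rotated stored error. Lemmas 4 and 5 apply to them with no approximation.

**Inverses.** The only matrices we invert are $W^\top W+\mu I$ and $I+S_jS_j^\top$. Both are positive definite, with eigenvalues between $N_0^{-O(1)}$ and $N_0^{O(1)}$. After scaling, each has the form $I-R$ with $\|R\|_2\le1-N_0^{-O(1)}$.

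Use the product form of Newton's iteration [20],

$$(I-R)^{-1}=\prod_{i\ge0}(I+R^{2^i}).$$

The first $O(L)$ factors give any prescribed inverse-polynomial accuracy. Each of the $O(L)$ stages at most doubles the norm of the partial product, and each squaring magnifies errors by at most a constant factor. So $O(L)$ bits suffice.

The stages of the cascade are orthogonal, so their errors add. We can therefore compute each $\Phi_j$, and each $\hat S_b$, to within $N_0^{-20}$ in Frobenius norm, with $\|\hat S_b\|_F\le1$. For this, $\hat F_j$ is first scaled by its largest entry and truncated to $O(L)$ bits. Step 5 computes $t_b$ exactly from the stored $\hat S_b$.

**Effect on the contraction.** Each of the two roundings of $Z$ moves it by at most $N_0^{-18}$ in Frobenius norm.

Suppose first that $\|\Delta\|_F\ge N_0^{-3}$.

- The first rounding changes $\|\Delta'\Delta'^\top\|_F$ by at most $3N_0^{-15}\|\Delta\|_F^2$. So Lemma 2 holds with 7 in place of 6.4, which is all that Proposition 7 uses.
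- With the rounded $c$, the scale $\kappa=c^2l\|\Delta'\|_F^2/N^2$ still satisfies $|\kappa-1|\le4/\lambda$ after good steps.
- The error in $\hat S_b$ changes $m_b^2$ by at most $2N_0^{-20}\|S_b\|_F^2$.

Altogether the contraction factor grows by at most $N_0^{-10}$, so it stays below $1-\theta/100$.

If instead $\|\Delta\|_F<N_0^{-3}$, the unconditional factor $1+2/\lambda$ from (5) and the two roundings give $\mathbb E\|\Delta_{\rm new}\|_F^2\le2N_0^{-6}$. The two cases together prove (6). ∎
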